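# The Price of Anarchy of Bidding under RoS Constraints without Knowing the Value

Claude

*Autonomous unpublished manuscript*

## Abstract

We study auctions among advertisers who have budget and Return-on-Spend (RoS) constraints and who see the value of an impression only after winning it. An advertiser's rivals may know more about this value than she does. We measure their advantage by a relative entropy $I$, and ask how much of the optimal liquid welfare, computed from the advertisers' predicted values, an auction can guarantee. First-price, second-price and all-pay auctions can lose a factor $e^I/2$. We design a prior-free auction for $r$ slots that loses only a factor $O(1+J/\ln(e+J))$ in every equilibrium, where $J=I/r$. With its one parameter tuned, the factor is $(1+o(1))J/\ln J$. This is optimal, including the leading constant, even among mechanisms that know the prior and may select their best equilibrium. No structural assumption is made on how values depend on the rivals' information. The guarantee extends to advertisers who simultaneously learn from their own wins over $T$ rounds, at an additive cost of $\widetilde O(\sqrt T)$ per advertiser.

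## 1 Introduction

Advertising slots are sold by auction, largely to automated bidders that maximize value subject to a budget and a return-on-spend (RoS) target. These markets come with strong efficiency guarantees. Equilibria of simple auctions obtain half of the optimal liquid welfare [2], and so do suitable learning dynamics [20]. The guarantees assume, however, that each bidder knows what an impression is worth before bidding for it.

Vijayan et al. [24] removed this assumption for a single bidder, who observes the value only when she wins. They obtained $\widetilde O(\sqrt T)$ regret and constraint violation, and proposed markets with multiple advertisers and contextual information as next steps. Their benchmark multiplies the mean value by the mean allocation, so it treats the value as independent of the competing bids. In a market, that independence is hard to maintain. A rival who recognizes a likely buyer bids more on exactly the impressions that convert, and a less informed advertiser wins what is left. This is the winner's curse. Learning does not remove it, because it persists when every distribution is known.

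Specifically, we consider $n$ advertisers competing for $r$ slots. Each predicts her value from the query and her own private type. In addition, the advertisers hold arbitrarily correlated signals about the impression, which may reveal anything about anyone's value. Our goal is to determine how much welfare must be lost in such a market, and to design an auction that loses no more.

### 1.1 Our Main Result

Our benchmark $V$ is the optimal liquid welfare for the predicted values. The *information gap* $I$ measures how much the rivals' information changes these predictions. When the value is a conversion indicator, it is the relative entropy between the law of the rivals' information given a conversion and its law before that conditioning. Both quantities are defined in Section 2.

**Theorem** (Informal; see Theorems 3.3, 3.5 and 4.1). *Let $J=I/r$.*

1. *One prior-free auction guarantees liquid welfare $V/O(1+J/\ln(e+J))$ in every equilibrium of every instance. Given an upper bound $J$, tuning its parameter improves the factor to $(1+o(1))J/\ln J$ as $J\to\infty$.*
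2. *There are instances on which every equilibrium of every mechanism loses a factor $(1-o(1))J/\ln J$.*
3. *The guarantee also holds, up to an additive $\widetilde O(n\sqrt T)$, for advertisers who learn over $T$ rounds and observe values only when they win.*

Values lie in $[0,1]$, which forces $I\le\ln(r/V)$. For one slot, the optimal price of anarchy over all information structures is therefore
$$(1+o(1))\,\frac{\ln(1/V)}{\ln\ln(1/V)}\qquad\text{as }V\to0 .$$
With $r\ge\ln(r/V)$ slots it is a constant.

**Comparison to prior work.** Standard auctions were known to perform arbitrarily badly for autobidders with interdependent values [4]. In our parametrization their loss is exponential in $I$ (Proposition 4.2). Existing positive results restrict how signals affect values [12, 13], let the auction itself use the signals [4], or pass to a large-market limit [6]. To our knowledge, ours is the first tight welfare guarantee that does none of these.

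**Our core strengths.** The auction asks for one number from each bidder. It does not see the query, the signals, the values or their distribution. The bound does not depend on $n$, and it covers any mixture of value maximizers and utility maximizers, with or without budgets. One cost is that a bidder may pay much more than she would pay bidding alone. Proposition 4.3 shows that anonymous auctions cannot avoid this.

**Computational aspects.** Allocation probabilities and payments are closed-form and take $O(n)$ arithmetic operations. Both are nondecreasing in the bidder's own bid.

### 1.2 Key Technical Contributions

A smoothness argument [23] gives each bidder a deviation that either wins or shows that revenue is already high. With unknown values, this dichotomy is too weak. The value may be concentrated on rare impressions, and rivals can outbid the deviation on those impressions while paying almost nothing on average. A useful deviation must therefore win with substantial probability even when it is outbid by a large factor.

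A lottery has this property, but low-value bidders can crowd it. We respond by charging each entrant her bid plus a fraction of the price that the auction would have set *without her*. Entry is then cheap relative to existing revenue, as a smoothness argument requires. Yet every entrant pays this surcharge, so the price grows factorially with the number of entrants. A crowd of size $k$ must pay roughly $k!$ times its bids, and inverting the factorial gives $J/\ln J$.

As a result, the reciprocal of a bidder's winning probability grows only logarithmically in the ratio of the price to her bid (Lemma 3.2). Young's inequality splits this logarithm into a revenue term and a relative entropy term. This step needs no assumption on how the value and the price are correlated.

### 1.3 Related Work

Learning to bid with unknown values was studied by Weed et al. [25] and Feng et al. [15] without constraints, and by Vijayan et al. [24] and Hu et al. [16] with constraints. These works concern one bidder. Liquid welfare was introduced in [9]. Guarantees for autobidders with known values appear in [2, 8, 19, 20]. Yang et al. [26] show that vanishing regret for all constrained bidders at once is computationally hard. Our learning result needs only a weaker condition that each bidder can meet on her own.

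For interdependent values, Eden et al. [12] show that no truthful mechanism beats a random allocation when $v_i=\prod_{j\ne i}s_j$. Our lower bound adapts their example, adding private types so that it applies to our benchmark and to constrained bidders. Eden et al. [13] bound the price of anarchy against the full-information optimum under single-crossing and bounded-heterogeneity conditions. Banchio et al. [4] study autobidders with interdependent values and restore a constant guarantee with an auction that uses the signals. Adverse selection is studied for display advertising in [1, 3], and the price of anarchy of markets for lemons in [11].

The closest mechanism to ours is that of Brooks, Du and Zhang [6]. It rations goods among entrants at a price that depends on their number. For common values, possibly with idiosyncratic components, they show that large markets attain the no-information welfare. We use the same two ingredients in finite markets with heterogeneous bidders, where some loss is unavoidable. Rapidly growing prices and proportional allocations also appear in informationally robust revenue maximization [5, 10]. Proportional allocation goes back to Kelly [17], and the revenue raised without a bidder is used as a rebate in [7].

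## 2 Preliminaries

There are $n$ bidders and $r$ identical slots, and each bidder wants at most one slot. Before bidding, bidder $i$ observes $s_i=(z,\theta_i,\sigma_i)$, consisting of:

- *the query* $z$, which is common to all bidders;
- *her type* $\theta_i$, such as her margin on a conversion;
- *her signal* $\sigma_i$, such as a cookie.

We assume that $\theta_1,\dots,\theta_n$ and the tuple $(z,\sigma_1,\dots,\sigma_n)$ are mutually independent. The query and the signals may be arbitrarily correlated. The values $v_i\in[0,1]$ are unobserved and may depend on all of these variables in any way. All these variables take finitely many values.

Write $h_i=(z,\theta_i)$. Bidder $i$'s *prediction*, and its refinement by her rivals' information, are
$$\hat v_i=\mathbb E[v_i\mid h_i],\qquad \tilde v_i=\mathbb E[v_i\mid h_i,s_{-i}].$$

A *mechanism* maps a profile of messages $b$ to payments $q_i(b)$ and winning probabilities $x_i(b)\in[0,1]$ with $\sum_i x_i(b)\le r$. Any such probabilities are the marginals of a random set of at most $r$ winners. A *strategy* $\pi_i$ maps $s_i$ to a distribution over messages. For a strategy profile $\pi$, let
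$$\mathsf{Val}_i(\pi)=\mathbb E[v_ix_i(b)],\qquad \mathsf{Pay}_i(\pi)=\mathbb E[q_i(b)],\qquad \mathsf{Rev}(\pi)=\sum_i\mathsf{Pay}_i(\pi).$$

Bidder $i$ maximizes $\mathsf{Val}_i-\tau_i\mathsf{Pay}_i$ for some $\tau_i\in[0,1]$. Thus $\tau_i=0$ describes a value maximizer and $\tau_i=1$ a utility maximizer. With the RoS target normalized to one and budget $\rho_i\in(0,\infty]$, her constraints are
$$\mathsf{Pay}_i\le\min\{\mathsf{Val}_i,\rho_i\}.\tag{2.1}$$

An *equilibrium* is a profile in which every bidder satisfies (2.1), and no bidder can improve her objective by a deviation that satisfies (2.1) strictly. This includes all equilibria in the usual sense. One exists whenever message sets are finite and each bidder has a message that costs nothing (Appendix B).

If payments are nonnegative, then for every equilibrium $\pi$ and deviation $\pi_i'$,
$$\min\{\mathsf{Val}_i(\pi),\rho_i\}\ \ge\ \min\{\mathsf{Val}_i(\pi_i',\pi_{-i}),\rho_i\}-\mathsf{Pay}_i(\pi_i',\pi_{-i}).\tag{2.2}$$
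Indeed, the right side is at most $\rho_i$. If it is positive, the deviation satisfies (2.1) strictly. Then $\mathsf{Val}_i(\pi)$ is at least the equilibrium objective, which is at least the deviation's objective, which is at least the right side.

**Analysis setup.** The *liquid welfare* of a profile is $W(\pi)=\sum_i\min\{\mathsf{Val}_i(\pi),\rho_i\}$. The benchmark $V$ is the value of the following linear program over allocations $y=y(z,\theta_1,\dots,\theta_n)\in[0,1]^n$:
$$\text{maximize }\sum_i\mathbb E[\hat v_iy_i]\quad\text{subject to}\quad \sum_iy_i\le r,\qquad \mathbb E[\hat v_iy_i]\le\rho_i\ \ \forall i.\tag{2.3}$$
We assume $V>0$. When the query determines all values, as in [2], or when values are independent and privately known, $V$ is the usual optimum. The benchmark does not use the signals $\sigma_i$; Remark 4.4 explains why.

Let $\ell_i=\tilde v_i/\hat v_i$, with $\ell_i=1$ when $\hat v_i=0$, so that $\mathbb E[\ell_i\mid h_i]=1$. Fix an optimal solution $y^*$ of (2.3) and define
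$$I_i=\mathbb E[\ell_i\ln\ell_i\mid h_i],\qquad I=\frac1V\sum_i\mathbb E[y_i^*\hat v_iI_i],\qquad J=\frac Ir.\tag{2.4}$$
We call $I$ the *information gap*. It is zero when rivals know nothing further about a bidder's value, which is the situation analyzed in [24]. In general,
$$0\le I\le\ln(r/V).\tag{2.5}$$
The first inequality is Jensen's. For the second, $\ell_i\le1/\hat v_i$ gives $I_i\le\ln(1/\hat v_i)$. Jensen's inequality with weights $y_i^*\hat v_i/V$ then gives $I\le\ln\big(\sum_i\mathbb E[y_i^*]/V\big)\le\ln(r/V)$.

## 3 The Crowd-Priced Lottery

The auction has one parameter $\varepsilon\in(0,1/2]$. Its bid set $\mathcal B$ is either a grid $\{0,\Delta,2\Delta,\dots,1\}$ or the interval $[0,1]$, in which case we put $\Delta=0$. A zero bid means abstaining, and a bidder with a positive bid is an *entrant*.

**Constructing the price.** Define
$$a_0=0,\qquad a_k=1+\frac\varepsilon r(k-1)a_{k-1}\quad(k\ge1).$$
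For a bid vector $b$ with $k$ entrants and sum $S$, the *price* is
$$P(b)=\min\{1,\ a_kS/r\}.$$
We write $P(b_{-i})$ for the price after $b_i$ is replaced by zero.

> **Mechanism 1: Crowd-Priced Lottery, $\mathrm{CPL}(\varepsilon)$**
>
> 1. Collect bids $b_i\in\mathcal B$. Let $k$ be the number of entrants and $S=\sum_ib_i$.
> 2. Give each entrant $i$ a slot with probability
> $$x_i(b)=(1-\varepsilon)\min\{1,r/k\}+\varepsilon\min\{1,rb_i/S\}.$$
> 3. Charge each entrant $q_i(b)=b_i+\varepsilon P(b_{-i})$.
> 4. All other bidders receive nothing and pay nothing.

The probabilities sum to at most $r$. The recursion for $a_k$ makes the price equal to the revenue per slot as long as the cap does not bind. The next lemma, proved in Appendix C, gives the inequality that survives the cap.

**Lemma 3.1.** *For every $b$ and $i$, we have $\sum_jq_j(b)\ge rP(b)\ge rP(b_{-i})$.*

**Bounding the winning probability.** For a number $w>1$, used only in the analysis, set
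$$\alpha=\frac1{\varepsilon(1-\varepsilon)}\Big(1+\frac{w-1}{\ln w}\Big),\qquad \gamma=\frac1{(1-\varepsilon)\,r\ln w}.\tag{3.1}$$
Since $w-1\ge\ln w$, we have $\alpha\ge2/\varepsilon$. The following lemma is proved in Appendix D.

**Lemma 3.2.** *If $b_i>0$ and $P(b_{-i})<1$, then*
$$\frac1{x_i(b)}\le\alpha+\gamma\ln\Big(1+\frac{P(b_{-i})}{b_i}\Big).$$

**Welfare bound.** Define
$$\Gamma_\varepsilon(J)=\frac{1+2\varepsilon}{1-\varepsilon}\left(\frac1\varepsilon+\min_{w>1}\frac{J+w/\varepsilon}{\ln w}\right).$$

**Theorem 3.3.** *In every instance, every equilibrium $\pi$ of $\mathrm{CPL}(\varepsilon)$ satisfies*
$$W(\pi)\ge\frac V{\Gamma_\varepsilon(J)}-r\Delta.$$
*For $\varepsilon=1/4$, we have $\Gamma_\varepsilon(J)\le30+2J$ and $\Gamma_\varepsilon(J)=O(1+J/\ln(e+J))$. For $\varepsilon=1/\ln J$ and $J\to\infty$, we have $\Gamma_\varepsilon(J)\le(1+o(1))J/\ln J$.*

*Proof.* Let $w$ attain the minimum in $\Gamma_\varepsilon(J)$, and set
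$$\Lambda=\alpha+\gamma\Big(I+\frac1\varepsilon\Big),\qquad A=\frac2\Lambda-\frac\alpha{\Lambda^2},\qquad D=\frac\gamma{\Lambda^2},\qquad \beta=\frac D\varepsilon.$$
Direct substitution, using $r\ge1$ and $\Lambda\ge\alpha\ge2/\varepsilon$, gives
$$(1+2\varepsilon)\Lambda\le\Gamma_\varepsilon(J),\qquad 0<A\le\varepsilon,\qquad \beta\le\frac1\Lambda\le1,\qquad A-DI-\beta=\frac1\Lambda.\tag{3.2}$$

Let $\bar y_i=\mathbb E[y_i^*\mid h_i]$. Define a strategy $\pi_i^*$ as follows. With probability $\bar y_i$, bid the smallest element of $\mathcal B$ that is at least $\beta\hat v_i$. Otherwise abstain. For an arbitrary profile $\pi$, put
$$g_i(\pi)=\min\{\mathsf{Val}_i(\pi_i^*,\pi_{-i}),\rho_i\}-\mathsf{Pay}_i(\pi_i^*,\pi_{-i}).$$
We will show that every profile satisfies
$$\sum_ig_i(\pi)\ge\frac V\Lambda-2\varepsilon\,\mathsf{Rev}(\pi)-r\Delta.\tag{3.3}$$

First, fix $h_i$, $s_{-i}$ and the rivals' bids $b_{-i}$. Let $x$ be the winning probability of the bid just described, and let $\varphi(\ell)=\ell\ln\ell-\ell+1\ge0$. We claim that
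$$\tilde v_ix\ \ge\ A\tilde v_i-D\hat v_i\varphi(\ell_i)-\varepsilon P(b_{-i}).\tag{3.4}$$
If $\hat v_i=0$, then $\tilde v_i=0$ and the right side is nonpositive. If $P(b_{-i})=1$, it is again nonpositive, because $A\tilde v_i\le\varepsilon$. In the remaining case, let $u=P(b_{-i})/(\beta\hat v_i)$. Lemma 3.2 and the tangent bound $1/t\ge2/\Lambda-t/\Lambda^2$ give
$$x\ge\frac1{\alpha+\gamma\ln(1+u)}\ge A-D\ln(1+u).$$
Applying $\ln t\le t-1$ to $t=(1+u)/\ell$ gives Young's inequality $\ell\ln(1+u)\le\varphi(\ell)+u$, which also holds at $\ell=0$. Multiplying the last display by $\tilde v_i=\hat v_i\ell_i$, we get
$$\tilde v_ix\ge A\tilde v_i-D\hat v_i\big(\varphi(\ell_i)+u\big).$$
This is (3.4), since $D\hat v_iu=\varepsilon P(b_{-i})$.

Next, we take expectations. Under $(\pi_i^*,\pi_{-i})$, all bids depend only on $(h_i,s_{-i})$ and private randomness, so $v_i$ may be replaced by $\tilde v_i$. Also $\mathbb E[\tilde v_i\mid h_i]=\hat v_i$ and $\mathbb E[\varphi(\ell_i)\mid h_i]=I_i$. Hence
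$$\mathsf{Val}_i(\pi_i^*,\pi_{-i})\ge\mathbb E\big[y_i^*\hat v_i(A-DI_i)\big]-\varepsilon\,\mathbb E[\bar y_iP(b_{-i})].$$
The right side is at most $\mathbb E[y_i^*\hat v_i]\le\rho_i$, so it also bounds the minimum in $g_i$ from below. The payment satisfies
$$\mathsf{Pay}_i(\pi_i^*,\pi_{-i})\le\mathbb E\big[y_i^*(\beta\hat v_i+\Delta)\big]+\varepsilon\,\mathbb E[\bar y_iP(b_{-i})].$$
Subtracting and summing over $i$, we obtain
$$\sum_ig_i(\pi)\ge V(A-DI-\beta)-r\Delta-2\varepsilon\sum_i\mathbb E[\bar y_iP(b_{-i})].\tag{3.5}$$

To bound the last sum, let $b$ be the full bid vector under $\pi$. The type $\theta_i$ is independent of $(z,b_{-i})$, so $\mathbb E[\bar y_i\mid z,b_{-i}]=\mathbb E[y_i^*\mid z]$. By Lemma 3.1,
$$\sum_i\mathbb E[\bar y_iP(b_{-i})]\le\mathbb E\Big[P(b)\sum_i\mathbb E[y_i^*\mid z]\Big]\le r\,\mathbb E[P(b)]\le\mathsf{Rev}(\pi).\tag{3.6}$$
Together, (3.2), (3.5) and (3.6) prove (3.3).

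Now let $\pi$ be an equilibrium. Then $W(\pi)\ge\sum_ig_i(\pi)$ by (2.2), and $\mathsf{Rev}(\pi)\le W(\pi)$ by (2.1). Thus $(1+2\varepsilon)W(\pi)\ge V/\Lambda-r\Delta$, and the welfare bound follows from (3.2). The three estimates on $\Gamma_\varepsilon$ follow by taking $w=e$, $w=e+J$ and $w=J/\ln^2J$, respectively. ∎

Since $\Gamma_\varepsilon$ is increasing, tuning requires only an upper bound on $J$. The choice $\varepsilon=1/4$ requires no knowledge of the instance.

**Remark 3.4** (Extension to heterogeneous slots). Running one auction for each of $m$ different slots gives a factor $(1+o(1))\ln(m/V)/\ln\ln(m/V)$ for arbitrary unknown monotone subadditive valuations. See Appendix F.

**Learning bidders.** We now drop the equilibrium assumption. The auction is repeated for $T\ge2$ rounds with $\Delta=1/T$. In each round the query, types, signals and values are drawn afresh from a distribution that no bidder knows. As in [24], after a round each bidder observes her allocation and payment as functions of her own bid. She observes her value only if she won.

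Let $\Pi_i$ be a set of deterministic maps from $s_i$ to $\mathcal B$, called *rules*, that contains all rules depending only on $h_i$. If $h_i$ takes $N_i$ values, the smallest choice has $\ln|\Pi_i|=N_i\ln|\mathcal B|$. Let $x_{i,t}(f)$ and $q_{i,t}(f)$ be the outcome of rule $f$ against the actual rival bids in round $t$. Let $Y_i$ and $Q_i$ be bidder $i$'s total realized value and spend, and define
$$L_i=\min\{Y_i,\rho_iT\},\qquad U_i=\max_{f\in\Pi_i}\sum_{t=1}^T\big(v_{i,t}x_{i,t}(f)-q_{i,t}(f)\big).$$
Her *learning error* is
$$\xi_i=\mathbb E\big[(Q_i-L_i)_+\big]+\mathbb E\big[(\min\{U_i,\rho_iT\}-L_i)_+\big].$$
The first term is her constraint violation. The second is at most the expected positive part of her value regret against the best feasible mixture of rules in hindsight. Indeed, the rule attaining $U_i$, mixed with abstention to meet the budget, is feasible and has value at least $\min\{U_i,\rho_iT\}$.

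**Theorem 3.5** (Learning bounds). *For any bidding algorithms, $T$ rounds of $\mathrm{CPL}(\varepsilon)$ satisfy*
$$\mathbb E\sum_iL_i\ \ge\ \frac{TV}{\Gamma_\varepsilon(J)}-\sum_i\xi_i-2n\sqrt T-r.$$
*Moreover, bidder $i$ has an algorithm that never exceeds her budget and guarantees $\xi_i=O\big(\sqrt{T\ln(|\Pi_i|T)}\big)$ against arbitrary rivals.*

The proof is in Appendix E and does not require the dynamics to converge. We do not claim that the algorithm has vanishing value regret.

## 4 Lower Bounds

We first show that Theorem 3.3 is optimal. In the next theorem, the mechanism may have arbitrary message sets, may pay the bidders, and may depend on the instance. The instances in this section have no budgets.

**Theorem 4.1.** *Let $r\ge1$ and $K\ge2$ be integers, and let $\delta\in(0,1/3)$. There is an instance with*
$$J\le\frac1r\ln\frac rV\le K\ln\frac K{\delta^2}$$
*in which every equilibrium $\pi$ of every mechanism, for any $\tau_1,\dots,\tau_n$, satisfies $V\ge(1-3\delta)K\cdot W(\pi)$.*

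Given a large $J_0$, take $\delta=1/\ln J_0$ and $K=\lfloor J_0/\ln(J_0\ln^2J_0)\rfloor$. Then $J\le\frac1r\ln\frac rV\le J_0$, and the loss is at least $(1-o(1))J_0/\ln J_0$, uniformly in $r$. This matches Theorem 3.3 in terms of $J$ and, by (2.5), in terms of $V$.

*Proof.* Take $n=Kr$ and a constant query. Let all types and signals be independent bits with $\Pr[\theta_i=1]=\delta/K$ and $\Pr[\sigma_i=1]=\delta^2/K$. Call bidder $i$ *high* if $\sigma_i=1$, and *low* if $\sigma_i=0$ and $\theta_i=1$. Set
$$v_i=c_i\prod_{j\ne i}\sigma_j,\qquad c_i=\begin{cases}1&\text{if $i$ is high},\\ 1-\delta&\text{if $i$ is low},\\ 0&\text{otherwise}.\end{cases}$$
Let $p=(\delta^2/K)^{n-1}$ be the probability that all rivals of a given bidder are high.

To bound $V$, serve bidder $i$ if $\theta_i=1$ and fewer than $r$ other bidders have type one. At most $r$ bidders are served. By Markov's inequality, a bidder of type one is served with probability at least $1-\delta$. Her prediction is at least $(1-\delta)p$. Therefore
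$$V\ge pr\delta(1-\delta)^2.\tag{4.1}$$
Since $\delta(1-\delta)^2\ge\delta^2/K$, this gives $\ln(r/V)\le n\ln(K/\delta^2)$. The bound on $J$ follows from (2.5).

Fix an equilibrium. Let $X_i^{\mathrm H}$ and $X_i^{\mathrm L}$ be bidder $i$'s winning probabilities when all her rivals are high and she is, respectively, high or low. We claim that $X_i^{\mathrm L}\le X_i^{\mathrm H}$.

Let $\mu^{\mathrm H}$ and $\mu^{\mathrm L}$ be the laws of her message when she is high and when she is low. Let $\zeta=\min\{\Pr[\text{high}],\Pr[\text{low}]\}$, and consider the following deviation. When high, she sends a fresh draw from $\mu^{\mathrm L}$ with probability $\zeta/\Pr[\text{high}]$. When low, she sends a fresh draw from $\mu^{\mathrm H}$ with probability $\zeta/\Pr[\text{low}]$. Otherwise she plays as before.

Her message has the same law as before and is independent of her rivals' messages. Her expected payment is therefore unchanged. Her expected value changes by $\zeta p\delta(X_i^{\mathrm L}-X_i^{\mathrm H})$. If this were positive, the deviation would improve her objective and satisfy (2.1) strictly. This proves the claim.

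Each $X_i^{\mathrm H}$ conditions on the same event, namely that everyone is high. Hence $\sum_iX_i^{\mathrm H}\le r$, and
$$W(\pi)\le p\sum_i\Big(\frac{\delta^2}KX_i^{\mathrm H}+\frac\delta KX_i^{\mathrm L}\Big)\le\frac{pr\delta(1+\delta)}K.$$
Comparing with (4.1) and using $(1-\delta)^2/(1+\delta)\ge1-3\delta$ finishes the proof. ∎

In this instance $v_i$ does not depend on the other bidders' types. Without the signals, it would be a market with independent private values, in which a uniform-price Vickrey auction among utility maximizers attains $V$. The entire loss is caused by the additional information.

We next compare with the usual formats, on a two-bidder example of the kind studied in [1]. Bids may be any nonnegative numbers, and zero means abstaining.

**Proposition 4.2.** *For every $I>\ln2$, there is an instance with one slot, two value maximizers and information gap $I$ in which the first-price, all-pay and second-price auctions each have an equilibrium with $V/W=e^I/2$.*

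*Proof.* Let $p=e^{-I}<1/2$. Bidder 2 observes a bit $\sigma_2$ with mean $p$, and there is no other information. Set $v_1=\sigma_2$ and $v_2=2p\sigma_2$. The benchmark serves bidder 1, so $V=p$ and the information gap is $\ln(1/p)$.

Let bidder 1 abstain. Let bidder 2 enter only when $\sigma_2=1$, bidding $2p$ in the first two formats and $2$ in the third. Bidder 2 collects all her value and pays at most that much.

In the first two formats, bidder 1 gains value only by bidding at least $2p$, which costs at least $2p(1-p)>p$. In the third, she pays $2$ per unit of value. Thus none of her strategies with positive value satisfies (2.1). The profile is an equilibrium, and $W=2p^2$. ∎

Changing the allocation rule alone cannot repair this. Consider a single-slot mechanism that is anonymous (symmetric in the bidders), with finite message sets, nonnegative payments, and a message $0$ that costs nothing. Say that it has *exposure* $C\ge1$ if $q_i(b)\le C\,q_i(b_i,\mathbf 0)$ for all $i$ and $b$. First-price, all-pay and proportional auctions and free lotteries have exposure one.

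**Proposition 4.3.** *Let $p\le1/2$ and $Cp\le1$. There is an instance with $I\le\ln(1/p)$ in which every mechanism with exposure $C$ has an equilibrium with $W\le9\sqrt{Cp}\,V$.*

Thus a loss polynomial in $I$ requires exposure $e^{(1-o(1))I}$.

*Proof.* Let $u=\sqrt{Cp}$ and $n=1+\lceil u^{-2}\rceil$. All bidders except bidder 1 observe a common bit $\omega$ with mean $p$. The types are bits, with mean $1/2$ for bidder 1 and mean $u$ for the others. Set $v_1=\theta_1\omega$ and $v_j=u\theta_j\omega$ for $j\ge2$. Then $V\ge p/2$. Also $\ell_i\le1/p$ for all $i$, so $I\le\ln(1/p)$.

By Appendix B, there is an equilibrium in which every bidder sends $0$ whenever she knows that her value is zero. Let $\mu$ be the law of bidder 1's message when $\theta_1=1$, and let $X_i=\mathbb E[x_i\mid\theta_i=\omega=1]$. When $\omega=0$, all of bidder 1's rivals send $0$. Her RoS constraint therefore gives
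$$\mathbb E_{b_1\sim\mu}\,q_1(b_1,\mathbf 0)\le p/(1-p)\le2p.$$

Since $\sum_{j\ge2}uX_j\le1$, some bidder $j\ge2$ has $X_j\le u$. Let her deviate to $\mu$ on the event $\theta_j=\omega=1$, and condition on that event. Her expected payment is at most $2Cp=2u^2$. With probability $1/2$, bidder 1 has type zero. By anonymity, $j$ then wins with probability
$$\mathbb E[x_1\mid\theta_1=\omega=1,\ \theta_j=0]\ge X_1-u.$$
Inequality (2.2) now gives $u^2\ge u(X_1-u)/2-2u^2$, so $X_1\le7u$. Hence $W\le pX_1/2+pu\le9uV$. ∎

**Remark 4.4** (The choice of benchmark). No comparable guarantee is possible against a planner who sees all signals. Take one slot. Let bidder $n$ have value zero and observe which one of the other bidders, chosen uniformly, has value one. All remaining values are zero. Any equilibrium of the game without this signal remains an equilibrium when bidder $n$ receives it and ignores it. Its welfare is at most $1/(n-1)=e^{-I}$, whereas the planner obtains one.

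## 5 Conclusion and Future Work

We determined the welfare cost of bidding without knowing the value in a market with several advertisers. Standard auctions lose a factor exponential in the information gap. The best possible factor is $(1+o(1))J/\ln J$, and a prior-free auction attains it both in equilibrium and under learning.

Several questions remain. Our constant at $I=0$ is far from the factor two available for known values, and the exact trade-off for small $I$ is open. The upper bound uses independent types, and we have not characterized which correlations among types can be tolerated. Finally, the seller could raise the price by inserting false bids, so a version that is robust to such manipulation would be valuable.

## A Standard Results

**Fact A.1** (Concave games [22]). A game has a Nash equilibrium if its strategy sets are nonempty compact convex subsets of Euclidean spaces, and each payoff is continuous and is concave in the player's own strategy.

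**Fact A.2** (Exponential weights; see [18, Chapter 11]). Let $\hat l_1,\hat l_2,\dots$ be nonnegative functions on a finite set $\Pi$, and let $\mu_t(f)\propto\exp(-\eta\sum_{s<t}\hat l_s(f))$. For every $t_0$ and $f$,
$$\sum_{t\le t_0}\big(\langle\mu_t,\hat l_t\rangle-\hat l_t(f)\big)\le\frac{\ln|\Pi|}\eta+\frac\eta2\sum_{t\le t_0}\langle\mu_t,\hat l_t^{\,2}\rangle.$$

**Fact A.3** (Azuma's inequality). A sum of $T$ martingale differences, each bounded by $c$ in absolute value, exceeds $c\sqrt{2T\ln T}$ with probability at most $1/T$.

## B Existence of Equilibria

Suppose that message sets are finite and that each bidder has a message $0$ with zero payment. For $M>0$, give bidder $i$ the payoff
$$\mathsf{Val}_i-\tau_i\mathsf{Pay}_i-M\big(\mathsf{Pay}_i-\min\{\mathsf{Val}_i,\rho_i\}\big)_+.$$
By Fact A.1, this game has a Nash equilibrium $\pi^M$. Sending $0$ yields a nonnegative payoff, so $\pi^M$ violates (2.1) by $O(1/M)$. Any limit point $\pi$ as $M\to\infty$ therefore satisfies (2.1).

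Consider a deviation that satisfies (2.1) strictly against $\pi_{-i}$. Along the convergent subsequence, it eventually incurs no penalty against $\pi^M_{-i}$. Its objective is then at most that of $\pi_i^M$. Passing to the limit shows that $\pi$ is an equilibrium.

The same argument applies if bidders are required to send $0$ whenever they know that their value is zero. With nonnegative payments, the resulting profile is also an equilibrium of the unrestricted game, because imposing this requirement on a deviation preserves its value and does not raise its payment.

## C Proof of Lemma 3.1

Integration by parts and induction show that, for $k\ge1$,
$$a_k=\int_0^\infty\Big(1+\frac{\varepsilon t}r\Big)^{k-1}e^{-t}\,dt.\tag{C.1}$$
Thus $a_k$ is nondecreasing, which gives $P(b)\ge P(b_{-i})$.

If $k\le1$, the revenue is $S\ge rP(b)$. For $k\ge2$, let $M=\min\{1,a_{k-1}S/r\}$. Every entrant $i$ has
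$$P(b_{-i})=\min\{1,(1-b_i/S)\,a_{k-1}S/r\}\ge(1-b_i/S)M.$$
Summing over the entrants, the revenue is at least $S+\varepsilon(k-1)M$.

If $M=a_{k-1}S/r$, this equals $a_kS\ge rP(b)$. Otherwise $M=1$ and $S\ge r/a_{k-1}$, so the revenue is at least
$$\frac r{a_{k-1}}+\varepsilon(k-1)=\frac{ra_k}{a_{k-1}}\ge r\ge rP(b).\qquad∎$$

## D Proof of Lemma 3.2

If $k\le r$, then $x_i\ge1-\varepsilon$. If $S-b_i\le rb_i$, then $rb_i/S\ge r/(r+1)\ge1/2$, so $x_i\ge\varepsilon/2$. In both cases $1/x_i\le2/\varepsilon\le\alpha$.

Now suppose that $k>r$ and $S-b_i>rb_i$. Since $P(b_{-i})<1$,
$$\frac{P(b_{-i})}{b_i}=a_{k-1}\frac{S-b_i}{rb_i}\ge a_{k-1}\ge w^{k-2}e^{-r(w-1)/\varepsilon}.$$
The last step restricts the integral (C.1) to $t\ge r(w-1)/\varepsilon$. Taking logarithms gives
$$\frac kr\le\frac2r+\frac{w-1}{\varepsilon\ln w}+\frac{\ln(1+P(b_{-i})/b_i)}{r\ln w}.$$
The lemma follows from $1/x_i\le k/((1-\varepsilon)r)$ and $2/r\le1/\varepsilon$. ∎

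## E Learning Bounds

We prove the two parts of Theorem 3.5 in turn.

**Welfare.** Conditional on the full history before round $t$, the bidders play some strategy profile $\pi^t$, to which (3.3) applies. The strategy $\pi_i^*$ is a mixture of rules in $\Pi_i$. Let $u_{i,t}\in[-3/2,1]$ be the average of $v_{i,t}x_{i,t}(f)-q_{i,t}(f)$ under this mixture. Its conditional mean is at least $g_i(\pi^t)$.

Let $M_i$ be the sum over $t$ of $u_{i,t}$ minus its conditional mean. Martingale differences are orthogonal, so $\mathbb E|M_i|\le2\sqrt T$. Since $U_i\ge\sum_tu_{i,t}$ and $g_i(\pi^t)\le\rho_i$,
$$\min\{U_i,\rho_iT\}\ge\sum_tg_i(\pi^t)-|M_i|.$$
Summing over $i$ and applying (3.3) with $\Delta=1/T$, we get
$$\mathbb E\sum_i\big(\min\{U_i,\rho_iT\}+2\varepsilon Q_i\big)\ge\frac{TV}\Lambda-r-2n\sqrt T.$$
Because $2\varepsilon\le1$, the left side is at most $(1+2\varepsilon)\,\mathbb E\sum_iL_i+\sum_i\xi_i$. The first claim now follows from (3.2).

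**The algorithm.** We combine the win-only estimator of [15] with implicit exploration [21]. Drop the index $i$, and let $\lambda=\ln(|\Pi|T)$ and $\eta=\sqrt{\lambda/T}$. We may assume $\eta\le1$, since the error is always at most $3T$. Define the loss
$$l_t(f)=1-v_tx_t(f)+q_t(f)=c_t(f)+(1-v_t)x_t(f),$$
where $c_t(f)=1-x_t(f)+q_t(f)\in[0,5/2]$ is observed.

In round $t$, the bidder plays a rule $f_t$ drawn from the weights $\mu_t$ of Fact A.2. Let $Z_t$ indicate a win, and let $\bar x_t=\langle\mu_t,x_t\rangle$. She updates with the observable estimate
$$\hat l_t(f)=c_t(f)+G_tx_t(f),\qquad G_t=\frac{(1-v_t)Z_t}{\bar x_t+\eta}.$$
Once her remaining budget is below $2$, she abstains forever. Payments are at most $3/2$, so $Q\le\rho T$.

All sums below run over the $t_0$ rounds before she stops. Let $\mathbb E_t$ condition on the past and on round $t$'s information, values and rival bids, so that $\mathbb E_tZ_t=\bar x_t$. Each of the following three bounds holds with probability at least $1-1/T$.

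1. We have $\eta G_t\le1$ and $\mathbb E_tG_t\le1$, so $\mathbb E_te^{\eta G_t}\le1+2\eta\le e^{2\eta}$. Markov's inequality for the resulting supermartingale gives $\eta\sum_tG_t\le2\eta T+\ln T$.

2. Fix $f$ and let $d=(1-v_t)x_t(f)\le1$. If $\bar x_t>0$, put $y=\eta dZ_t/\bar x_t$. Then $\eta G_tx_t(f)\le y/(1+y)\le\ln(1+y)$. Hence $\mathbb E_te^{\eta G_tx_t(f)}\le e^{\eta d}$, which also holds when $\bar x_t=0$. Markov's inequality and a union bound give $\sum_t(\hat l_t(f)-l_t(f))\le\lambda/\eta$ for all $f$.

3. The difference $(1-v_tZ_t+q_t(f_t))-\langle\mu_t,\hat l_t\rangle$ is at most $4$ in absolute value. Its conditional mean is $(1-v_t)\bar x_t\eta/(\bar x_t+\eta)\in[0,\eta]$. By Fact A.3, the sum of these differences is at most $\eta T+5\sqrt{2T\ln T}$.

Also, $\langle\mu_t,\hat l_t^{\,2}\rangle\le13+2G_t^2\bar x_t\le13+2G_t$. Combining these bounds with Fact A.2 shows that, with probability at least $1-3/T$,
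$$Y-Q\ge\max_{f\in\Pi}\sum_{t\le t_0}\big(v_tx_t(f)-q_t(f)\big)-R,\qquad R=O(\sqrt{T\lambda}).$$

Comparing with the rule that always abstains gives $Q\le Y+R$, and hence $Q\le L+R$. If $t_0=T$, then $Y\ge U-R$. If $t_0<T$, then $Y\ge Q-R\ge\rho T-2-R$. In either case $L\ge\min\{U,\rho T\}-R-2$. The failure event contributes $O(1)$ in expectation, so $\xi=O(\sqrt{T\lambda})$. ∎

## F Extension to Heterogeneous Slots

**Setting.** There are $m$ different slots. Bidder $i$ has a random monotone subadditive valuation $v_i$ on sets of slots, with $v_i(\emptyset)=0$ and $v_i(\{j\})\le1$. Information is as in Section 2, and $\hat v_i(E)=\mathbb E[v_i(E)\mid h_i]$ for each set $E$.

The benchmark $V$ is the maximum of $\sum_i\mathbb E[\hat v_i(E_i)]$ over disjoint sets $E_i$ drawn from a law that depends only on $(z,\theta_1,\dots,\theta_n)$, subject to $\mathbb E[\hat v_i(E_i)]\le\rho_i$. Each slot is sold by its own copy of $\mathrm{CPL}(\varepsilon)$, with $r=1$, $\mathcal B=[0,1]$ and independent randomness.

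**Theorem F.1.** *Let $\beta\in(0,1]$, let $\alpha,\gamma$ be as in (3.1) with $r=1$, and let $K=\lceil\alpha+\gamma\ln(1+1/\beta)\rceil$. Every equilibrium satisfies*
$$(1+2\varepsilon)W\ge V/K-m\beta.$$
*In particular, if $H=\ln(m/V)\to\infty$ and $\varepsilon=1/\ln H$, then $V/W\le(1+o(1))H/\ln H$.*

*Proof.* Let $(E_i^*)$ attain the benchmark. Let bidder $i$ deviate by drawing a set $E$ from the conditional law of $E_i^*$ given $h_i$, and bidding $\beta$ on each of its slots. Write $P_{ij}$ for the price of slot $j$ without her, and let $E'=\{j\in E:P_{ij}<1\}$.

Condition on all valuations and bids. By Lemma 3.2, she wins each slot of $E'$ independently with probability at least $1/K$. Following [14], color $E'$ uniformly at random with $K$ colors. By subadditivity and symmetry, each color class has expected value at least $v_i(E')/K$. By monotonicity, her expected value is at least as large. Since $|E\setminus E'|\le\sum_{j\in E}P_{ij}$ and $1/K\le\varepsilon$,
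$$\frac{v_i(E')}K\ge\frac{v_i(E)-|E\setminus E'|}K\ge\frac{v_i(E)}K-\varepsilon\sum_{j\in E}P_{ij}.$$

Her payment is $\sum_{j\in E}(\beta+\varepsilon P_{ij})$, and $\mathbb E[v_i(E)]=\mathbb E[\hat v_i(E_i^*)]\le\rho_i$. Applying the argument of (3.6) to each slot bounds the sum over bidders of $\mathbb E\sum_{j\in E}P_{ij}$ by the revenue. Summing (2.2) over the bidders therefore gives
$$W\ge V/K-m\beta-2\varepsilon\,\mathsf{Rev}.$$
The first claim follows from $\mathsf{Rev}\le W$. For the second, take $w=H/\ln^2H$ and $\beta=V/(mH^2)$. Then $K=(1+o(1))H/\ln H$ and $m\beta=o(V/K)$. ∎
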